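# On Approximating Convex Quartic Forms by Sums of Fourth Powers

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex quadratic form is a sum of squares of linear forms. In degree four this property splits into a chain of different cones, leading from the sums of fourth powers of linear forms to the convex forms. In this paper we ask how much of the difference remains when a form only has to be matched, at every point, up to a multiplicative factor. We prove that a convex quartic form which is a sum of $r$ squares is within a factor $7\sqrt r$ of a sum of fourth powers, in any number of variables, and that the order $\sqrt r$ is optimal. In $n$ variables, the factor is at most $5n^{3/4}$ for convex quartic forms, and at most $12n^{2/3}$ for those that are also sums of squares, whereas ellipsoidal approximation can lose a factor $n$. For large $n$, we construct convex forms that require a factor $n^{2/3}$ and matrix positive semidefinite forms that require a factor $n^{1/2}$, both up to logarithms. The exact exponents in $n$ are left open. Applications to embeddings into $L_4$ and to semidefinite relaxations are discussed.

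**Keywords** Convex quartic forms · Sums of powers of linear forms · Sums of squares · Super-symmetric tensors · Polynomial norms · Semidefinite relaxation

**Mathematics Subject Classification** 15A69 · 46B07 · 52A27 · 90C22

## 1 Introduction

Diagonalizing a convex quadratic form writes it as a sum of squares of linear forms. Part of this fact survives in degree four. If the square of a quadratic form is convex, then the quadratic form is semidefinite, and Hilbert's identity turns its square into a sum of fourth powers of linear forms (SOP). A convex sum of several squares, however, need not be SOP. This suggests the following question:

> If a convex quartic form is a sum of $r$ squares, is it within a bounded factor of an SOP form, however many variables it has? How does the best factor grow with $r$?

The setting comes from Jiang, Li and Zhang [6], who arranged six cones of nonnegative quartic forms in a chain, with the SOP forms at the bottom and the convex sums of squares three steps higher. In high dimensions all their inclusions are strict. Strictness alone says little about the values of the forms. For instance, Blekherman [2] and Saunderson [15] found convex quartic forms that are not even sums of squares, yet lie within a factor $2$ of the SOP form $(x^{\mathrm T}x)^2$.

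The question also has a geometric meaning. The fourth root of a positive definite convex quartic form is a norm, and the form is SOP exactly when the norm embeds isometrically into $L_4$. Reznick [14] studied these norms and showed that the embedding always exists in dimension two, but not in higher dimensions. Ahmadi, de Klerk and Hall [1] approximated arbitrary norms by sums of powers of growing degree. For degree four, the best general upper bound we know of in the literature comes from ellipsoids: the estimates of Lewis [8] and of König, Retherford and Tomczak-Jaegermann [7] lead to a factor $O(n)$ in $n$ variables. The best lower bound we know of there has order $\sqrt n$, and comes from the work of McCarthy [10] and Pisier [13] on Schatten classes.

In this paper we determine the order of growth in $r$, and improve both bounds in $n$ by polynomial factors. The results also bear on the semidefinite relaxation of quartic conic programs proposed at the end of [6], whose quality was left open there. Section 2.3 lists the results.

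## 2 Preliminaries

### 2.1 Notations

We follow the notation of [6]. A quartic form $f$ on $\mathbf R^n$ is identified with the super-symmetric tensor $\mathcal F$ satisfying $f(x)=\mathcal F(x,x,x,x)$. Symmetrization is denoted by $\operatorname{sym}$, the inner product by $\bullet$, and the Euclidean norm of a vector, matrix or tensor by $\|\cdot\|$. The unit coordinate vectors are $e^1,\dots,e^n$. Inequalities between forms are pointwise. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

A tensor $\mathcal G$ with $\mathcal G_{ijk\ell}=\mathcal G_{jik\ell}=\mathcal G_{k\ell ij}$ defines a symmetric bilinear form
$$\mathcal G(X,Y)=\sum_{i,j,k,\ell}\mathcal G_{ijk\ell}X_{ij}Y_{k\ell}$$
on symmetric matrices. The eigenvalues, rank and trace of $\mathcal G$ are those of the corresponding self-adjoint operator. We call $\mathcal G$ a *Gram tensor* of $f$ if $\operatorname{sym}\mathcal G=\mathcal F$. Thus $\mathcal F$ is a Gram tensor of $f$, and so is $\sum_tA^t\otimes A^t$ when $f(x)=\sum_t(x^{\mathrm T}A^tx)^2$ with symmetric $A^t$.

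### 2.2 The Cones and the Distortion

A quartic form is *PSD* if it is nonnegative, and *SOS* if it is a sum of squares of quadratic forms. It is *sos-convex* if $\mathcal F(x,x,y,y)$ is a sum of squares in $(x,y)$, and *matrix PSD* if $\mathcal F(X,X)\ge0$ for all symmetric $X$. The chain in [6] reads
$$\text{SOP}\subseteq\text{matrix PSD}\subseteq\text{sos-convex}\subseteq(\text{SOS}\cap\text{convex})\subseteq\text{SOS}\subseteq\text{PSD}.$$
We use the following known facts, with the numbering of [6].

- **(F1)** The SOP and PSD cones are closed and dual to each other. So are the matrix PSD and SOS cones (Proposition 3.1 and Theorem 3.5).
- **(F2)** If $A\succeq0$, then $(x^{\mathrm T}Ax)^2$ is SOP (Hilbert's identity; Theorem 3.3).
- **(F3)** A quartic form is convex if and only if $\mathcal F(x,x,y,y)\ge0$ for all $x,y$. A convex quartic form in two variables is SOP (Propositions 4.2 and 5.5; see also [14]).

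Restricting a convex form to the span of $x$ and $y$, and applying (F3) and the Cauchy–Schwarz inequality, gives
$$0\le\mathcal F(x,x,y,y)\le\sqrt{f(x)f(y)}.\tag{1}$$

**Definition 2.1** *The distortion $d(f)$ of a convex quartic form $f$ is the smallest $D\ge1$ for which some SOP form $g$ satisfies $f\le g\le Df$.*

If $f(v)=0$, then (1) puts $v$ in the kernel of every positive semidefinite matrix $\mathcal F(y,y,\cdot,\cdot)$. Hence $\mathcal F(v,\cdot,\cdot,\cdot)=0$, and $f$ is constant along $v$. After discarding such directions, we may assume in all upper bounds that $f$ is positive definite. In particular $d(f)$ is finite, and the minimum is attained by (F1).

### 2.3 Main Results and the Organization of the Paper

Section 3 answers the question of the introduction. Section 4 derives upper bounds in terms of $n$, and Section 5 constructs forms of large distortion. The bounds on the largest distortion in each class are as follows, where the lower bounds in $n$ hold for large $n$.

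| Class of quartic forms | Lower bound | Upper bound |
|---|---|---|
| convex sums of $r$ squares, any dimension | $\sqrt{2r}/3$ | $7\sqrt r$ |
| matrix PSD, sos-convex, or convex and SOS, in $n$ variables | $c\,n^{1/2}/\ln^8n$ | $12\,n^{2/3}$ |
| convex, in $n$ variables | $c\,n^{2/3}/\ln^{10}n$ | $5\,n^{3/4}$ |

Section 6 contains the applications. One probabilistic estimate is proved in Appendix A.

## 3 Convex Sums of Squares

**Theorem 3.1**

1. *If a convex quartic form $f$ is a sum of $r\ge1$ squares of quadratic forms, then $d(f)\le7\sqrt r$.*
2. *For every $r\ge1$ there is an sos-convex sum $f$ of at most $r$ squares, in sufficiently many variables, with $d(f)\ge\sqrt{2r}/3$. This bound persists if the form $g$ in Definition 2.1 is allowed to be matrix PSD.*

The individual squares in the first part need not be convex.

### 3.1 Duality

For finite families of vectors, write $(x^i)\prec(z^j)$ if
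$$\sum_i(a^{\mathrm T}x^i)^4\le\sum_j(a^{\mathrm T}z^j)^4\quad\forall\,a\in\mathbf R^n.$$
Equivalently,
$$\sum_ig(x^i)\le\sum_jg(z^j)\quad\text{for every SOP form }g.\tag{2}$$
The next lemma is a case of the embedding criterion of Lindenstrauss and Pełczyński [9]. We include a proof in terms of cones.

**Lemma 3.2** *Let $f$ be a convex quartic form and $D\ge1$. Then $d(f)\le D$ if and only if $\sum_if(x^i)\le D\sum_jf(z^j)$ whenever $(x^i)\prec(z^j)$.*

*Proof.* Necessity follows from (2). For sufficiency, consider the convex cone of pairs $(g-p,\,-g-p')$, where $g$ is SOP and $p,p'$ are PSD. Along a convergent sequence of such pairs, $p+p'$ is bounded, and hence so are $p$, $p'$ and $g$. The cone is therefore closed.

If $d(f)>D$, this cone does not contain $(f,-Df)$. Separation gives super-symmetric tensors $\mathcal M,\mathcal N$ such that $\mathcal M\bullet\mathcal F>D\,\mathcal N\bullet\mathcal F$, both tensors pair nonnegatively with PSD forms, and $\mathcal N-\mathcal M$ pairs nonnegatively with SOP forms. By (F1), $\mathcal M=\sum_i(x^i)^{\otimes4}$ and $\mathcal N=\sum_j(z^j)^{\otimes4}$ with $(x^i)\prec(z^j)$. These families violate the stated inequality. □

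### 3.2 A Trace Inequality

All our upper bounds come from the following observation. By (F2), the square of a nonnegative bi-quadratic form is SOP in each of its two arguments, so (2) can be applied to it twice.

**Lemma 3.3** *Let $\mathcal G$ be a Gram tensor of a PSD form $f$, and suppose that a bi-quadratic form $w$ satisfies*
$$|\mathcal G(x,x,y,y)|\le w(x,y)\le\kappa\sqrt{f(x)f(y)}\quad\forall\,x,y.\tag{3}$$
*Let $\tau\ge0$, and suppose that at most $p$ eigenvalues of $\mathcal G$ exceed $\tau$. If $(x^i)\prec(z^j)$, then*
$$\sum_if(x^i)\le\kappa\sqrt p\,\sum_jf(z^j)+\tau\sum_j\|z^j\|^4.$$

*Proof.* The symmetric matrix $K$ with entries $K_{ii'}=\mathcal G(x^i,x^i,x^{i'},x^{i'})$ has trace $\sum_if(x^i)$. Two applications of (2) give
$$\|K\|^2\le\sum_{i,i'}w(x^i,x^{i'})^2\le\sum_{i,j'}w(x^i,z^{j'})^2\le\sum_{j,j'}w(z^j,z^{j'})^2\le\kappa^2\Big(\sum_jf(z^j)\Big)^2.$$
Splitting the spectrum of $\mathcal G$ at $\tau$ shows that $K\preceq K_1+\tau\Gamma$, where $K_1$ is symmetric of rank at most $p$ and $\Gamma_{ii'}=((x^i)^{\mathrm T}x^{i'})^2$. Note that $\Gamma\succeq0$. Let $P$ be the orthogonal projection onto the range of $K_1$. Then
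$$\operatorname{tr}K=P\bullet K+(I-P)\bullet K\le\sqrt p\,\|K\|+\tau\operatorname{tr}\Gamma.$$
Finally, $\operatorname{tr}\Gamma=\sum_i\|x^i\|^4\le\sum_j\|z^j\|^4$, because $\|x\|^4$ is SOP. □

Convexity supplies the required form $w$ for every representation of $f$ as a sum of squares.

**Lemma 3.4** *Let $f$ be a convex quartic form. Then (3) can be satisfied with $\kappa=1$ for $\mathcal G=\mathcal F$, and with $\kappa=7$ for every Gram tensor $\mathcal G=\sum_tA^t\otimes A^t$ with symmetric $A^t$.*

*Proof.* The first assertion is (1). For the second, put
$$s=\sum_t(x^{\mathrm T}A^tx)(y^{\mathrm T}A^ty),\qquad b=\sum_t(x^{\mathrm T}A^ty)^2.$$
Then $\mathcal G(x,x,y,y)=s$ and $3\mathcal F(x,x,y,y)=s+2b$. Take $w=s+4b$. Both $w-s=4b$ and $w+s=6\mathcal F(x,x,y,y)$ are nonnegative, so $w\ge|s|$. The Cauchy–Schwarz inequality gives $|s|\le\sqrt{f(x)f(y)}$. Together with (1), this yields
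$$w=6\mathcal F(x,x,y,y)-s\le7\sqrt{f(x)f(y)}.\qquad\square$$

The first part of Theorem 3.1 now follows from Lemmas 3.2–3.4 with $\tau=0$ and $p=r$. Taking $\mathcal G=\mathcal F$ instead gives another dimension-free bound.

**Corollary 3.5** *If $f\ne0$ is convex and $\mathcal F$ has $p$ positive eigenvalues, then $d(f)\le\sqrt p$.*

### 3.3 Tightness

For the second part we use the Schatten $4$-norm. The order of its distance from $L_4$ is known [10, 13]. The computation below also covers matrix PSD approximants.

**Example 3.1** Let $f(X)=\|X^{\mathrm T}X\|^2$ on $\ell\times m$ matrices. This is a sum of $m(m+1)/2$ squares. It is sos-convex, since the coefficient of $t^2$ in $f(X+tY)$ is $\|X^{\mathrm T}Y+Y^{\mathrm T}X\|^2+2\|XY^{\mathrm T}\|^2$.

Let $u\in\mathbf R^\ell$, $v\in\mathbf R^m$ and $Z\in\mathbf R^{\ell\times m}$ have independent standard normal entries. For every $A$,
$$3\,\mathsf E(A\bullet Z)^4-\mathsf E(A\bullet uv^{\mathrm T})^4=6\left(\|A\|^4-\|A^{\mathrm T}A\|^2\right).$$
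The right side is $12$ times the sum of the squared $2\times2$ minors of $A$. By (F1), every matrix PSD form $g$ therefore satisfies $\mathsf Eg(uv^{\mathrm T})\le3\,\mathsf Eg(Z)$. If also $f\le g\le Df$, then
$$D\ge\frac{\mathsf Ef(uv^{\mathrm T})}{3\,\mathsf Ef(Z)}=\frac{\ell(\ell+2)\,m(m+2)}{3\,\ell m(\ell+m+1)}\longrightarrow\frac{m+2}3\qquad(\ell\to\infty).$$

Given $r$, take the largest $m$ with $m(m+1)/2\le r$. Then $m+2>\sqrt{2r}$, and choosing $\ell$ large completes the proof of Theorem 3.1.

### 3.4 The Cases of Few Squares

Exact representation extends from one square to two, and no further.

**Proposition 3.6** *Every convex quartic form that is a sum of two squares is SOP. This fails for three squares.*

*Proof.* Let $f=q_1^2+q_2^2$ be convex and, without loss of generality, positive definite. By (F3) we may assume $n\ge3$. Two quadratic forms in at least three variables with no common nontrivial zero have a positive definite linear combination [3], and so are simultaneously diagonalizable. In suitable coordinates, $f(x)=\|\sum_jx_j^2v^j\|^2$ with nonzero $v^j\in\mathbf R^2$.

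For $j\ne\ell$, convexity gives $(v^j)^{\mathrm T}v^\ell=3\mathcal F_{jj\ell\ell}\ge0$. A rotation of $\mathbf R^2$ therefore places all $v^j$ in the nonnegative quadrant, and (F2) applies to each of the two resulting squares.

Examples 3.3 and 4.2 of [6] give a convex ternary quartic form that is not matrix PSD. Like every nonnegative ternary quartic form, it is a sum of three squares [4]. □

## 4 Convex Forms in $n$ Variables

The number of squares, or of positive eigenvalues, can have order $n^2$, in which case Section 3 gives only $O(n)$. To do better, we choose coordinates in which most eigenvalues are small.

**Theorem 4.1** *Every convex quartic form $f$ in $n$ variables satisfies $d(f)\le5n^{3/4}$. If $f$ is also SOS, then $d(f)\le12n^{2/3}$.*

The choice of coordinates follows the determinant argument of Lewis [8].

**Lemma 4.2** *After a linear change of variables, a positive definite convex quartic form satisfies*
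$$\mathcal F(I,I)=n,\qquad\|x\|^4\le3nf(x)\ \ \forall\,x,\qquad\|\mathcal F\|^2\le4n.$$

*Proof.* For a spectral decomposition $X=\sum_i\lambda_iv^i(v^i)^{\mathrm T}$,
$$\mathcal F(X,X)=\sum_{i,j}\lambda_i\lambda_j\,\mathcal F(v^i,v^i,v^j,v^j).\tag{4}$$
For $X\succeq0$ this is at least $\|X\|^2\min_{\|v\|=1}f(v)$. Hence it attains a minimum over $X\succeq0$ with $\det X=1$. Change variables so that the minimizer is $I$. The Lagrange condition says that $\mathcal F(I,\cdot)$ is a positive multiple of the trace. After rescaling, $\mathcal F(I,X)=\operatorname{tr}X$.

The matrix $(\mathcal F(v^i,v^i,v^j,v^j))$ in (4) is now doubly stochastic, so
$$\mathcal F(X,X)\le\|X\|^2.\tag{5}$$
Let $Y\succeq0$, and let $y$ be a centered normal vector with covariance $Y$. Then $\mathsf Ef(y)=3\mathcal F(Y,Y)$, and (1) gives
$$\mathcal F(xx^{\mathrm T},Y)^2=\big(\mathsf E\,\mathcal F(x,x,y,y)\big)^2\le3f(x)\,\mathcal F(Y,Y).\tag{6}$$
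Taking $Y=I$ proves $\|x\|^4\le3nf(x)$.

Next take $Y=\mathcal F(x,x,\cdot,\cdot)\succeq0$. The left side of (6) is $\|Y\|^4$, so (5) yields $\|\mathcal F(x,x,\cdot,\cdot)\|^2\le3f(x)$. Averaging over a standard normal $x$ gives $n+2\|\mathcal F\|^2\le9n$. □

*Proof of Theorem 4.1.* Distortion is invariant under invertible linear changes of variables, so we may normalize $f$ by Lemma 4.2. Lemmas 3.2 and 3.3 then give
$$d(f)\le\kappa\sqrt p+3n\tau.$$
For $\mathcal G=\mathcal F$, we may take $\kappa=1$ and $p=4n/\tau^2$. The choice $\tau=n^{-1/4}$ proves the first bound.

If $f$ is SOS, take $\mathcal G=\sum_tA^t\otimes A^t$. Its eigenvalues are nonnegative, and
$$3n=3\mathcal F(I,I)=\sum_t(\operatorname{tr}A^t)^2+2\sum_t\|A^t\|^2\ge2\operatorname{tr}\mathcal G.$$
We may thus take $\kappa=7$ and $p=3n/(2\tau)$. The choice $\tau=n^{-1/3}$ gives $d(f)\le(7\sqrt{3/2}+3)n^{2/3}\le12n^{2/3}$. □

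## 5 Forms Far from the SOP Cone

**Theorem 5.1** *For all sufficiently large $n$, there exist in $n$ variables*

1. *a matrix PSD quartic form $f$ with $d(f)\ge c\,n^{1/2}/\ln^8n$;*
2. *a convex quartic form $f$ with $d(f)\ge c\,n^{2/3}/\ln^{10}n$.*

Both forms come from one construction. We start with a sum of fourth powers of sparse random linear forms, and delete every monomial containing a repeated variable. The result vanishes at the coordinate vectors but remains large at the random vectors. A small multiple of $\|x\|^4$ then returns it to the desired cone.

### 5.1 The Construction

Adding unused variables preserves both cones and the distortion. We may therefore assume, for a large integer $q$, that
$$(n,k)=(q^2,q)\ \text{ in part 1},\qquad(n,k)=(q^3,q^2)\ \text{ in part 2}.$$
Put $L=\ln n$ and $N=nk$. Let $\xi^1,\dots,\xi^N\in\mathbf R^n$ have independent entries, equal to $1$ and $-1$ with probability $1/(2q)$ each, and to $0$ otherwise. Let $S_i$ be the support of $\xi^i$.

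We say that an event holds *with high probability* if it fails with probability $O(n^{-10})$. Since $\mathsf E|S_i|=k$, Chernoff's inequality gives, with high probability,
$$|S_i|\le2k\quad\forall\,i.\tag{7}$$
Let $\mathcal H$ be obtained from $\sum_i(\xi^i)^{\otimes4}$ by setting all entries with a repeated index to zero, and let
$$\mathcal F=\mathcal H+\beta\operatorname{sym}(I\otimes I).\tag{8}$$

**Lemma 5.2** *In both cases, with high probability,*
$$\sum_i(a^{\mathrm T}\xi^i)^4\le Ck^3L^7\sum_ja_j^4\quad\forall\,a\in\mathbf R^n.$$

*Proof.* First let $a\in\{0,\pm1\}^n$ have $s\ge1$ nonzero entries. Put $X_i=a^{\mathrm T}\xi^i$ and $\psi_i=\min\{qX_i^2/s,\,|X_i|\}$. Bernstein's inequality gives $\operatorname{Prob}\{\psi_i\ge u\}\le2e^{-3u/8}$.

Let $Y_i=\psi_i$ if $\psi_i>24L$, and $Y_i=0$ otherwise. Integrating the tail gives $\mathsf Ee^{Y_i/4}\le1+6n^{-3}$. Since $N\le n^2$, it follows that
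$$\operatorname{Prob}\Big\{\sum_iY_i>48sL\Big\}\le2n^{-12s}.$$
There are at most $(2n)^s$ choices of $a$. With high probability, therefore, $\sum_iY_i\le48sL$ for all $s$ and all such $a$.

By (7) and $s/q\le k$,
$$X_i^4=\psi_i\max\{sX_i^2/q,\,|X_i|^3\}\le8k^3\psi_i.$$
The indices with $\psi_i>24L$ thus contribute at most $Ck^3sL$ to $\sum_iX_i^4$. The others contribute at most $CN(L^2s^2/q^2+L^4)\le Ck^3sL^4$, where we used $n\le k^2$. Writing $\Xi$ for the matrix with rows $(\xi^i)^{\mathrm T}$, we obtain $\|\Xi a\|_4\le Ck^{3/4}Ls^{1/4}$.

For general $a$, let $a_1^*\ge\dots\ge a_n^*$ be its ordered absolute values, and put $a_{n+1}^*=0$. Then $a$ is a combination of sign vectors with $s=1,\dots,n$ nonzero entries, with coefficients $a_s^*-a_{s+1}^*$. Summation by parts and Hölder's inequality give
$$\|\Xi a\|_4\le Ck^{3/4}L\sum_sa_s^*s^{-3/4}\le Ck^{3/4}L^{7/4}\|a\|_4.\qquad\square$$

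### 5.2 Membership in the Cones

**Lemma 5.3** *If $(n,k)=(q^2,q)$ and $\beta=144kL$, then (8) is matrix PSD with high probability.*

*Proof.* For symmetric $X$, we have $\operatorname{sym}(I\otimes I)(X,X)\ge\frac23\|X\|^2$. It suffices to prove $\mathcal H(X,X)\ge-96kL\|X\|^2$. The left side does not depend on the diagonal of $X$, which we may take to be zero. By inclusion–exclusion, each vector $\xi=\xi^i$ contributes
$$(\xi^{\mathrm T}X\xi)^2-4\sum_j\xi_j^2(X\xi)_j^2+2\sum_{j,\ell}\xi_j^2\xi_\ell^2X_{j\ell}^2$$
to $\mathcal H(X,X)$. Dropping the nonnegative terms gives
$$\mathcal H(X,X)\ge-4\sum_j(Xe^j)^{\mathrm T}B^j(Xe^j),\qquad B^j=\sum_{i:\,j\in S_i}(\xi^i-\xi^i_je^j)(\xi^i-\xi^i_je^j)^{\mathrm T}.$$

Discard the summands with $|S_i|>2k$, which changes nothing under (7). Then $B^j$ is a sum of independent positive semidefinite matrices of spectral norm at most $2k$, and $\mathsf EB^j\preceq Nq^{-2}I=kI$. The matrix Chernoff inequality [16] gives
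$$\operatorname{Prob}\{\lambda_{\max}(B^j)\ge u\}\le n(ek/u)^{u/(2k)}\qquad(u\ge ek).$$
Taking $u=24kL$ and a union bound over $j$ finishes the proof. □

For denser vectors, a comparable correction still restores convexity. The proof is given in Appendix A.

**Lemma 5.4** *If $(n,k)=(q^3,q^2)$ and $\beta=CkL^3$ with $C$ sufficiently large, then (8) is convex with high probability.*

*Proof of Theorem 5.1.* We have
$$\mathsf E\|\mathcal H\|^2=n(n-1)(n-2)(n-3)Nq^{-4}\ge nk^5/2,$$
while $\|\mathcal H\|^2\le N^2n^4\le n^8$ always. Hence some outcome satisfies $\|\mathcal H\|^2\ge nk^5/3$ together with the conclusions of Lemma 5.2 and of Lemma 5.3 or 5.4, as appropriate. For this outcome,
$$\sum_if(\xi^i)\ge\mathcal H\bullet\sum_i(\xi^i)^{\otimes4}=\|\mathcal H\|^2\ge\frac{nk^5}3,\qquad\sum_jf(e^j)=n\beta.\tag{9}$$
Lemma 5.2 says that $(\xi^i)\prec\big((Ck^3L^7)^{1/4}e^j\big)$. Lemma 3.2 therefore gives $d(f)\ge ck^2/(\beta L^7)$. Substituting the two choices of $k$ and $\beta$ proves the theorem. □

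## 6 Applications

### 6.1 Quartic Norms

Call a norm on $\mathbf R^n$ *quartic* if its fourth power is a quartic form $f$. The SOP forms are exactly the functions $\|Tx\|_4^4$, where $T$ is a linear map into $L_4$; see Section 3.1 of [6]. Thus $d(f)^{1/4}$ is the least distortion of a linear embedding of the norm into $L_4$.

**Corollary 6.1** *Every $n$-dimensional space with a quartic norm embeds linearly into $L_4$ with distortion at most $\frac32n^{3/16}$. For large $n$, some such spaces require distortion at least $c\,n^{1/6}/\ln^{5/2}n$.*

This follows from Theorems 4.1 and 5.1. For the lower bound, add a sufficiently small multiple of $\|x\|^4$ to make the form positive definite. The sums in (9) change arbitrarily little.

### 6.2 Quartic Conic Programming

Consider the model
$$(P)\qquad\max\left\{\mathcal C\bullet\mathcal X\ \middle|\ \mathcal A^i\bullet\mathcal X\le b_i,\ i=1,\dots,m,\ \ \mathcal X\text{ is SOP}\right\},$$
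where $\mathcal C$ and all $\mathcal A^i$ are SOP forms in $n$ variables, and $b_i>0$. Let $(R)$ be the semidefinite program obtained by requiring only that $\mathcal X$ be matrix PSD, as suggested in [6]. Denote optimal values by $v(\cdot)$.

**Theorem 6.2** *Under these assumptions, $v(P)\le v(R)\le12n^{2/3}v(P)$. If $(R)$ has an optimal solution of rank $r$, then $v(R)\le\sqrt r\,v(P)$. For large $n$, there are instances with one constraint and $v(R)/v(P)\ge c\,n^{1/2}/\ln^8n$.*

*Proof.* Let $\mathcal X$ be feasible for $(R)$, with distortion $D$. There is an SOP tensor $\mathcal Y$ such that $\mathcal X-\mathcal Y$ and $D\mathcal Y-\mathcal X$ are PSD. By (F1), $\mathcal Y$ is feasible for $(P)$ and $\mathcal C\bullet\mathcal X\le D\,\mathcal C\bullet\mathcal Y$. Theorem 4.1 and Corollary 3.5 give the upper bounds.

For the lower bound, use the outcome chosen for part 1 of Theorem 5.1. Take $\mathcal C=\sum_i(\xi^i)^{\otimes4}$ and the constraint $\sum_j\mathcal X_{jjjj}\le1$. Lemma 5.2 gives $v(P)\le Ck^3L^7$. By (9), the tensor $\mathcal F/(n\beta)$ is feasible for $(R)$, with value at least $k^5/(3\beta)$. □

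For matrices $A$ and $B$ with $n$ columns, where $B$ has full column rank, the fourth power of $\max_{x\ne0}\|Ax\|_4/\|Bx\|_4$ is the value of an instance of $(P)$ with one constraint. The relaxation therefore estimates this maximum within a factor $2n^{1/6}$. Hopkins and Tiegel [5] recently obtained the factor $n^{1/8}$ for a Euclidean denominator, also using contractions of the form $\mathcal F(x,x,\cdot,\cdot)$. For the $4\to4$ norm, which is the case $B=I$, their Corollary 1.4 gives $n^{3/8}$. Theorem 6.2 lowers this exponent to $1/6$, and shows that $(R)$ cannot achieve an exponent below $1/8$.

We close with what remains open. The dependence on the number of squares is determined up to a constant, but the dependence on the dimension is not. The worst-case exponent lies in $[2/3,3/4]$ for convex forms, and in $[1/2,2/3]$ for each of the three cones from the matrix PSD forms to the convex SOS forms.

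## A Proof of Lemma 5.4

Here $n=q^3$, $k=q^2$ and $N=q^5$. Since $\operatorname{sym}(I\otimes I)(x,x,y,y)\ge\frac13\|x\|^2\|y\|^2$, it suffices to show that, with high probability,
$$\mathcal H(x,x,y,y)\ge-Cq^2L^3\quad\text{for all unit vectors }x,y.\tag{10}$$
The estimate is one-sided. It rests on the principle that sums of nearly nonnegative terms have light lower tails; compare Oliveira [12].

**The supports.** With high probability, the following hold:

- (a) $|S_i|\le2q^2$, and $|S_i\cap S_{i'}|\le2q$ for $i\ne i'$.
- (b) Any four distinct coordinates lie together in at most $2q$ of the sets $S_i$.
- (c) $\sum_{i\in R}|S_i\cap J|\le10qL$ whenever $|R|=|J|=2q$.

The counts in (a) and (b) are binomial with means $q^2$, $q$ and $q$, so Chernoff's inequality applies. The count in (c) is binomial with mean $4q$. It exceeds $10qL$ with probability at most $2^{-10qL}\le n^{-6q}$, and there are at most $(Nn)^{2q}=n^{16q/3}$ pairs $(R,J)$.

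Fix supports satisfying (a)–(c). From now on only the signs are random.

**An algebraic estimate.** For numbers $a_j,b_j$ indexed by a finite set, let $E_{st}$ be the sum of $a_{j_1}\cdots a_{j_s}b_{\ell_1}\cdots b_{\ell_t}$ over ordered tuples of distinct indices, with $E_{00}=1$. Put $A=\sum_ja_j$ and $B=\sum_jb_j$. Suppose that $\sum_j(a_j^2+b_j^2)\le\sigma^2$, and put $\rho^2=A^2+B^2+\sigma^2$. Then
$$|E_{st}-A^sB^t|\le C\sigma^2\rho^{s+t-2}\qquad(2\le s+t\le4).\tag{11}$$
Indeed, inclusion–exclusion writes the difference as a fixed combination of products of power sums $\sum_ja_j^ub_j^v$. Each product has a factor with $u+v\ge2$, and any such factor is at most $\sigma^{u+v}$ in absolute value.

Fix unit vectors $x,y$. Then $\mathcal H(x,x,y,y)=\sum_ih_i$, where $h_i$ is $E_{22}$ for the numbers $a_j=\xi^i_jx_j$ and $b_j=\xi^i_jy_j$, $j\in S_i$. Put $w_j=x_j^2+y_j^2$, so that $\sum_jw_j=2$. Call the index $i$ *crowded* if
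$$\sum_{j\in S_i}\min\{w_j,1/q\}>5L/q.$$
This property does not depend on the signs.

**Crowded indices.** The vector with entries $\min\{qw_j,1\}$ lies in $[0,1]^n$ and has sum at most $2q$. It is therefore a convex combination of indicators of sets of size at most $2q$. By (c), any set $R$ of $2q$ indices satisfies
$$\sum_{i\in R}\sum_{j\in S_i}\min\{w_j,1/q\}\le10L.$$
Consequently, fewer than $2q$ indices are crowded. By (a), the Gram matrix of the corresponding vectors $\xi^i$ has spectral norm at most $6q^2$. Applying (11) with $\sigma^2=2$, we obtain, for every choice of signs,
$$\sum_{i\text{ crowded}}h_i\ge-C\sum_{i\text{ crowded}}\left((x^{\mathrm T}\xi^i)^2+(y^{\mathrm T}\xi^i)^2+2\right)\ge-Cq^2.\tag{12}$$

**The other indices.** Let $v_i$ be the sum of $w_{j_1}w_{j_2}w_{j_3}w_{j_4}$ over ordered quadruples of distinct elements of $S_i$. By (b),
$$\sum_iv_i\le32q.\tag{13}$$

**Lemma A.1** *Let $\lambda=cq/L^2$, with $c$ sufficiently small. If $i$ is not crowded, then $\mathsf Ee^{-\lambda h_i}\le\exp(C\lambda^2L^4v_i)$.*

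*Proof.* Split $S_i$ into $S'=\{j\in S_i\mid w_j>1/q\}$ and its complement $S''$. Then
$$|S'|\le5L,\qquad\sum_{j\in S''}w_j\le\sigma^2:=5L/q\le1.$$
Let $E'_{st}$ and $E''_{st}$ be the sums for $S'$ and $S''$, and let $A,B,\rho$ refer to $S''$. We have
$$h_i=\sum_{s,t=0}^2\binom2s\binom2tE'_{2-s,\,2-t}\,E''_{st}=U+V,$$
where $U$ collects the terms with $s+t\le1$, and $V$ the rest.

First consider $U=E'_{22}+2E'_{12}A+2E'_{21}B$. The Cauchy–Schwarz inequality gives
$$(E'_{22})^2\le(5L)^4v_i,\qquad\big((E'_{12})^2+(E'_{21})^2\big)\sum_{j\in S''}w_j\le2(5L)^3v_i.$$
Given the signs on $S'$, the last two terms of $U$ form a linear combination of independent signs whose squared coefficients sum to at most $CL^3v_i$. The first term has mean zero. Applying Hoeffding's lemma, first on $S''$ and then to $E'_{22}$, yields
$$\mathsf Ee^{-2\lambda U}\le\exp(C\lambda^2L^4v_i).\tag{14}$$

Next consider $V$. Since $|E'_{st}|\le(5L)^{(s+t)/2}$ and $\sigma\le\min\{1,\rho\}$, estimate (11) gives
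$$V\ge A^2B^2+2AB\,(E'_{10}B+E'_{01}A)-CL\rho^2.$$
Completing the square, and using $(E'_{10}B+E'_{01}A)^2\le10L\rho^2$, we obtain $V\ge-C_1L\rho^2$ for an absolute constant $C_1$.

Moreover, $V$ is a homogeneous multilinear polynomial of degree four in the signs. Each coefficient is at most $24\sqrt{w_{j_1}w_{j_2}w_{j_3}w_{j_4}}$ in absolute value, so $\mathsf EV=0$ and $\mathsf EV^2\le24v_i$. Bonami's lemma [11, Chapter 9] gives $\mathsf EV^4\le9^4(\mathsf EV^2)^2$.

The sums $A$ and $B$ are sub-Gaussian with variance parameter $\sigma^2$, so $\mathsf Ee^{\rho^2/(8\sigma^2)}\le2$. Choose $c$ so that $4\lambda C_1L\le1/(8\sigma^2)$. The inequality $e^{-u}\le1-u+\frac12u^2e^{\max\{-u,0\}}$ now gives
$$\mathsf Ee^{-2\lambda V}\le1+2\lambda^2(\mathsf EV^4)^{1/2}\big(\mathsf Ee^{4\lambda C_1L\rho^2}\big)^{1/2}\le\exp(C\lambda^2v_i).$$
Combining this with (14) by the Cauchy–Schwarz inequality proves the lemma. □

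By independence, Lemma A.1 and (13),
$$\mathsf E\exp\Big(-\lambda\sum_{i\text{ not crowded}}h_i\Big)\le\exp(C\lambda^2L^4q)\le e^{Cn}.$$
For large $n$, the sum is therefore at least $-11nL/\lambda\ge-Cq^2L^3$, except with probability at most $e^{-10nL}$. Together with (12), this proves the bound in (10) for the fixed pair $x,y$.

Finally, take an $n^{-4}$-net of the unit sphere with at most $(3n^4)^n$ points. It has at most $e^{9nL}$ pairs, so the bound holds for all of them with high probability. Since $\|\mathcal H\|\le n^4$, replacing $x$ and $y$ by their nearest net points changes $\mathcal H(x,x,y,y)$ by at most $4$. This proves (10), and hence Lemma 5.4. □
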